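# A NOTE ON THE SIZE OF EXACT STATIONARITY CONDITIONS FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study the size of multiplier formulae for the Fréchet normal cone to the graph of the solution mapping of a strongly regular variational inequality. Suppose that the feasible set is a polyhedron with $n$ inequalities and that the Jacobian with respect to the controls has a fixed corank $k\ge1$. We give an exact formula with $O(n^{k+1})$ linear inequalities and prove that the exponent is optimal. For certain projections onto polyhedral cones, $n^{k+1-o(1)}$ inequalities are needed, even if a suitable error $n^{-o(1)}$ in the maximum norm is tolerated. For convex quadratic constraints satisfying only the Slater condition, there may be no exact linear or semidefinite formula at all, even with corank zero.

Keywords: mathematical programs with equilibrium constraints, S-stationary points, B-stationary points, Fréchet normal cone, extended formulations

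Classification: 90C33, 49J53, 52B05

## 1. INTRODUCTION

The first-order information at a solution of a *mathematical program with equilibrium constraints* (MPEC) is carried by the Fréchet normal cone to its feasible set. For strongly regular variational inequalities over polyhedra, Henrion, Outrata and Surowiec [13] described a subset of this cone by a multiplier system of linear size, namely that of S(trong)-stationarity. They showed that the subset is the whole cone under a range condition on the controls, in particular under ample parametrization. Gfrerer and Outrata [8] obtained exactness from a general nondegeneracy condition. Without such a condition, one can write down a separate system for each of the possibly exponentially many branches of the feasible set ([17], see also [18]), or use the outer estimates of Benko and Gfrerer [2]. Checking local optimality is NP-hard in general ([22]), but this does not tell us what happens when only a few controls are missing.

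Our purpose is to determine the price of an exact formula. For polyhedra, each missing control costs one factor of $n$. With $n$ inequalities and fixed corank $k$, a system of size $O(n^{k+1})$ suffices (Theorem 3.1), and size $n^{k+1-o(1)}$ can be necessary (Theorem 4.3). The lower bound also limits every improvement of the inner approximation in [13]. We exhibit an equilibrium and $n^{k+1-o(1)}$ linear objectives, all minimized at the origin, of which a valid linear multiplier system of size $\sigma$ recognizes at most $\sigma n^{o(1)}$. Thus no such system does much better than listing these objectives. Exact semidefinite formulae can lower the worst-case exponent by a factor of at most four (Theorem 4.5). For nonpolyhedral sets with linearly dependent constraint gradients, they need not exist (Theorem 3.4).

The lower bounds use the theory of extended formulations ([23, 6]; see [5] for unions of polytopes). The closest result there is the separation of rank and nonnegative rank by Kwan, Sauermann and Zhao [15], whose matrix we use. We prove a version of their bound that tolerates errors, and we realize the matrix by a strongly regular equilibrium with only $k$ missing controls. The semidefinite statements rest on [16] and [3].

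We write $K^-$ for the negative polar of a cone $K$, $\operatorname{lin}K$ for its lineality space and $[n]$ for $\{1,\dots,n\}$. The closed unit ball of the maximum norm is $\mathbb B$, and $\mathbf 1$ is the vector of ones.

## 2. PROBLEM SETTING AND PRELIMINARIES

Consider the MPEC $\min\{\varphi(x,w)\mid w\in S(x)\}$, where $S$ is the solution mapping of

$$0\in F(x,w)+N_C(w). \tag{1}$$

The functions $\varphi$ and $F:\mathbb R^s\times\mathbb R^r\to\mathbb R^r$ are continuously differentiable, and $C$ is closed and convex. Fix $(\bar x,\bar w)\in\operatorname{gph}S$. Let $T$ be the contingent cone to $\operatorname{gph}S$ at this point and $\widehat N:=T^-$ the Fréchet normal cone. The point is *B-stationary* if $-\nabla\varphi(\bar x,\bar w)\in\widehat N$.

Put $B:=\nabla_xF(\bar x,\bar w)$ and $M:=\nabla_wF(\bar x,\bar w)$. We assume that (1) is *strongly regular* ([19]). This means that the inverse of $w\mapsto F(\bar x,\bar w)+M(w-\bar w)+N_C(w)$ has a single-valued Lipschitz localization around $(0,\bar w)$. It holds whenever $M=\mathrm{Id}$, as in all our examples.

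Except in Section 3.2, $C$ is a polyhedron. Its critical cone $K:=T_C(\bar w)\cap\{F(\bar x,\bar w)\}^\perp$ can then be written as

$$K=\{v\in E\mid\langle a_i,v\rangle\le0,\ i\in[n]\},\qquad E:=\operatorname{span}K,$$

where the $a_i$ are the gradients of the active inequalities. By [13, Theorem 3.1 and its proof],

$$T=\{(d,v)\mid -Bd-Mv\in N_K(v)\}, \tag{2}$$

$$\widehat N\supseteq\{(-B^Tv^*,\,u^*-M^Tv^*)\mid u^*\in K^-,\ v^*\in K\}. \tag{3}$$

The point is *S-stationary* if $-\nabla\varphi(\bar x,\bar w)$ lies in the right-hand side of (3). We measure the lack of controls by the *defect*

$$k:=\operatorname{codim}U,\qquad U:=\operatorname{Im}B+M(\operatorname{lin}K)+E^\perp .$$

It is at most the corank of $B$, with equality if $K$ is pointed and has interior points. The case $k=0$ is the nondegeneracy condition of [8].

A *linear description of size $\sigma$* of a set $P$ is a representation

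$$P=\{z\mid\exists\,y:\ G_1(z,y)=0,\ G_2(z,y)\in\mathbb R^\sigma_+\}$$

with affine mappings $G_1,G_2$. In a *semidefinite description of size $\sigma$*, $G_2(z,y)$ is instead a symmetric $\sigma\times\sigma$ matrix that is required to be positive semidefinite. The multipliers $y$ and the equations are not counted, and the coefficients may depend on the data in any way. For example, the right-hand side of (3) has a linear description of size $2n$.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Its *psd rank* is the least $\rho$ such that its entries are $\operatorname{tr}(U_iV_j)$ with positive semidefinite $\rho\times\rho$ matrices $U_i,V_j$. The following fact is standard ([23, 6, 11]).

**Lemma 2.1.** Let $P$ have a linear (semidefinite) description of size $\sigma$. Take finitely many points $z_j\in P$ and affine functions $\ell_i$ that are nonnegative on $P$. Then the matrix $(\ell_i(z_j))$ has nonnegative (psd) rank at most $\sigma+1$.

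Proof. In the linear case, the Farkas lemma gives $\gamma_i\ge0$ and $u_i\ge0$ with $\ell_i(z)=\gamma_i+\langle u_i,G_2(z,y)\rangle$ for all feasible $(z,y)$. Inserting feasible pairs $(z_j,y_j)$ yields the factorization.

In the semidefinite case, take a feasible value of $G_2$ of maximal rank. All feasible values vanish on its kernel. Add these equations to $G_1$ and compress $G_2$ to the orthogonal complement of the kernel. The Slater condition then holds, and conic duality gives the same identity with positive semidefinite $u_i$. □

## 3. DESCRIBING $\widehat N_{\operatorname{gph}S}$

### 3.1. Polyhedral feasible sets

The exactness proof in [13] uses two branches of $T$. For positive defect, it is enough to add the branches with at most $k$ prescribed active inequalities. Let

$$\mathcal J:=\{J\subseteq[n]\mid |J|\le k\}\cup\{[n]\}.$$

**Theorem 3.1 (an exact formula).** Let $C$ be a polyhedron and let (1) be strongly regular at $(\bar x,\bar w)$ with defect $k$. Then $(x^*,w^*)\in\widehat N$ if and only if for every $J\in\mathcal J$ there are $v^*\in E$ and $\mu\in\mathbb R^n$ with

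$$\begin{gathered}x^*=-B^Tv^*,\qquad w^*+M^Tv^*-\sum_{i=1}^n\mu_ia_i\in E^\perp,\\ \langle a_i,v^*\rangle\le0\quad(i\in J),\qquad \mu_i\ge0\quad(i\notin J).\end{gathered}\tag{4}$$

In particular, $\widehat N$ has a linear description of size at most $n\big(1+\sum_{j\le k}\binom nj\big)$.

Proof. For $J\subseteq[n]$, put

$$K_J:=\{v\in K\mid\langle a_i,v\rangle=0,\ i\in J\},\qquad Y_J:=E^\perp+\operatorname{cone}\{a_i\mid i\in J\},$$

and $T_J:=\{(d,v)\mid v\in K_J,\ -Bd-Mv\in Y_J\}$. By (2), $T_J\subseteq T$. By the Farkas lemma, (4) is solvable exactly when $(x^*,w^*)\in T_J^-$. It therefore suffices to prove that $T\subseteq\sum_{J\in\mathcal J}T_J$.

Let $(d,v)\in T$ and $I:=\{i\mid\langle a_i,v\rangle=0\}$. Then $-Bd-Mv=e+\sum_{i\in I}\lambda_ia_i$ with $e\in E^\perp$ and $\lambda\ge0$. Hence $(1,\lambda)$ belongs to the cone

$$\Big\{(\theta,\lambda')\in\mathbb R_+\times\mathbb R^I_+\ \Big|\ \theta Mv+\sum_{i\in I}\lambda_i'a_i\in U\Big\}.$$

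This cone is cut out of an orthant by $k$ equations, so its extreme rays have at most $k+1$ nonzero components. Write $(1,\lambda)=\sum_l(\theta^l,\lambda^l)$ with summands on extreme rays. By the definition of $U$, there are $d^l$, $v^l\in\operatorname{lin}K$ and $e^l\in E^\perp$ such that

$$-Bd^l-M(\theta^lv+v^l)=e^l+\sum_{i\in I}\lambda^l_ia_i .$$

Put $z^l:=(d^l,\theta^lv+v^l)$. If $\theta^l>0$, then $J:=\operatorname{supp}\lambda^l$ has at most $k$ elements and $z^l\in T_J$. If $\theta^l=0$, then $z^l\in T_{[n]}$.

The remainder $(d^0,v^0):=(d,v)-\sum_lz^l$ satisfies $v^0\in\operatorname{lin}K$ and $-Bd^0-Mv^0=e-\sum_le^l\in E^\perp$. So it lies in $T_{[n]}$ as well. □

Two multipliers $v^*$ for the same $(x^*,w^*)$ differ by an element of $U^\perp$. For $k=0$, those for $J=\emptyset$ and $J=[n]$ thus coincide, and we recover equality in (3). For $k\ge1$, a single objective may need of the order of $n^k$ different multipliers.

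**Example 3.2.** Let $m\ge4$, $\theta_j:=2\pi j/m$, $u_j:=(\cos\theta_j,\sin\theta_j)$ and $\gamma:=\tan(\pi/m)\le2\pi/m$. Consider, at the origin,

$$C:=\{(v,t)\in\mathbb R^2\times\mathbb R\mid\langle u_j,v\rangle\le t,\ j\in[m]\},\qquad F(x,w):=w-(x,0).$$

The defect is one. For $x^*=(1,0)$ and $w^*=(-2,0,-\gamma)$, system (4) asks for $v^*=(1,0,\beta)$ with

$$\beta\ge\cos\theta_j\quad(j\in J),\qquad \beta\le v_1+\gamma\quad\text{for all }(v,1)\in K_J .$$

The section of $K_{\{j\}}$ at height one is a segment with midpoint $u_j$ and half-length $\gamma$. Hence $\beta=-2$, $\beta=\cos\theta_j$ and $\beta=1$ serve $J=\emptyset$, $J=\{j\}$ and $J=[m]$, respectively. Thus $(x^*,w^*)\in\widehat N$.

On the other hand, $J=\{j\}$ forces $\cos\theta_j\le\beta\le\cos\theta_j+\gamma$. At least $\lfloor m/3\rfloor$ of the angles lie in $[\pi/6,5\pi/6]$. Their cosines are at least $\pi/m$ apart, so one $\beta$ serves at most three of them.

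The product of $k$ copies of this example has $n=km$ and defect $k$. The sets $J$ with one such index in each copy require at least $(\lfloor m/3\rfloor/3)^k$ different multipliers $v^*$.

**Remark 3.3.** This growth is caused by linearly dependent constraints. Suppose that the $a_i$ are independent as functionals on $E$. Then $K=\operatorname{lin}K+\operatorname{cone}\{g_1,\dots,g_n\}$ with $\langle a_i,g_j\rangle=-\delta_{ij}$, and in the proof above we may replace $\theta v$ by $\sum_{i\notin I}\theta_ig_i$. Each $z^l$ then involves at most $k+1$ indices. It lies in $T_J$ whenever $J$ contains $\operatorname{supp}\lambda^l$ and avoids $\operatorname{supp}\theta^l$.

Besides $[n]$, we thus need only a family of sets that realizes every pattern on every $k+1$ indices. For fixed $k$, $O(\log n)$ sets suffice ([14]), and the size drops to $O(n\log n)$. This covers complementarity problems and the enhanced generalized equation of [13, Section 3.2].

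### 3.2. Nonpolyhedral convex feasible sets

In [13], smooth convex constraints are treated under linear independence of the active gradients. Formulae for the normal cone that do not need this assumption were found in [8]. In general they cannot be turned into finite linear or semidefinite multiplier systems, even under ample parametrization.

**Theorem 3.4 (no semidefinite formula).** There is a set $C\subseteq\mathbb R^{17}$, given by finitely many convex inequalities of degree at most two that satisfy the Slater condition, with the following property. For $F(x,w)=w-x$, the cone $\widehat N$ at some point of $\operatorname{gph}S$ has no semidefinite description.

Proof. The cone of copositive $5\times5$ matrices has no semidefinite description ([3]). The existence of such a description is preserved by linear images, intersections with subspaces and polars ([10]). It suffices to obtain the completely positive cone from $\widehat N$ by these operations.

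Identify $\mathbb R^{15}$ with the symmetric $5\times5$ matrices. Let $Q_1,\dots,Q_p$ be the $2\times2$ minors and their negatives. Then

$$V:=\{y\in\mathbb R^{15}_+\mid Q_j(y)\le0,\ j\in[p]\}=\{uu^T\mid u\in\mathbb R^5_+\},$$

and $\operatorname{conv}V$ is the completely positive cone. For $v=(v_0,y)\in\mathbb R^{16}$, define

$$q_0(v):=\tfrac\kappa2\|v\|_2^2,\qquad q_j(v):=q_0(v)+Q_j(y)-v_0\langle\mathbf 1,v\rangle\quad(j\in[p]),$$

with $\kappa>0$ so large that all $q_j$ are convex. Put $q:=\max_{0\le j\le p}q_j$ and

$$C:=\{(v,t)\mid v\ge0,\ q_j(v)\le t,\ j=0,\dots,p\}.$$

The Slater condition holds. Since $q\ge0$, the points $\bar x:=(0,-1)$ and $\bar w:=(0,0)$ satisfy (1).

Let $\Gamma$ be the graph of the subdifferential of the sum of $q$ and the indicator function of $\mathbb R^{16}_+$. It is a closed cone. It consists of the pairs $(v,g)$ with

$$v\ge0,\qquad g=\sum_{j=0}^p\lambda_j\nabla q_j(v)+\nu,\qquad \nu\le0,\qquad\langle\nu,v\rangle=0, \tag{5}$$

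where $\lambda$ is a probability vector supported on $\{j\mid q_j(v)=q(v)\}$.

Near $(\bar w,\bar x-\bar w)$, the graph of $N_C$ consists of the points $((v,q(v)),(\mu g,-\mu))$ with $(v,g)\in\Gamma$ and $\mu>0$. As $q(v)=O(\|v\|^2)$, its contingent cone there is

$$\{((v,0),(g,\theta))\mid(v,g)\in\Gamma,\ \theta\in\mathbb R\}.$$

The linear isomorphism $(w,w^*)\mapsto(w+w^*,w)$ carries $\operatorname{gph}N_C$ onto $\operatorname{gph}S$. Consequently, $\operatorname{cl}\operatorname{conv}\Gamma$ is a linear image of $\widehat N^-=\operatorname{cl}\operatorname{conv}T$.

By (5), the function $\rho\langle\mathbf 1,v\rangle-\langle\mathbf 1,g\rangle$ is positive on $\Gamma\setminus\{0\}$ for large $\rho$. So $\Gamma$ has a compact base, and $\operatorname{conv}\Gamma$ is closed.

Finally, let $\psi(v,g):=(\kappa+1)v_0-g_0$. On $\Gamma$, (5) gives

$$\psi(v,g)=v_0+(1-\lambda_0)\big(v_0+\langle\mathbf 1,v\rangle\big)-\nu_0\ge0 .$$

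If $\psi(v,g)=0$, then $v_0=0$, and either $y=0$ or $\lambda_0=1$. In the latter case $q_0(v)=q(v)$, so in both cases $y\in V$. Conversely, for $y\in V$ and $v=(0,y)$, we have $(v,\kappa v)\in\Gamma$ and $\psi(v,\kappa v)=0$. Hence the projection of $\operatorname{conv}\Gamma\cap\ker\psi$ onto the $y$-coordinates is $\operatorname{conv}V$. □

## 4. USING PROJECTIONS ONTO POLYHEDRAL CONES TO OBTAIN LOWER BOUNDS

Example 3.2 concerns the particular system (4). To bound the size of all systems, we construct an equilibrium whose Fréchet normals encode nonnegative polynomials in binary variables. The construction uses the usual linearization of monomials ([9]) and disaggregated copies of the variables ([1]). Each missing control serves to select the values of a whole block of binary variables.

Let $k,b,D\ge1$ be integers, $X_0$ a nonempty finite set and $\emptyset\ne X\subseteq\{0,1\}^b$. Split $[kb]$ into consecutive blocks $I_1,\dots,I_k$ of length $b$, so that $X^k\subseteq\{0,1\}^{kb}$. Put

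$$\mathcal I:=\{I\subseteq[kb]\mid|I|\le D\},\qquad \alpha_I:=\prod_{i\in I}\alpha_i .$$

We use variables $v=(v_{a,I})$ with $a\in X_0$ and $I\in\mathcal I$, and abbreviate $\tau_a:=v_{a,\emptyset}$ and $v_{a,i}:=v_{a,\{i\}}$. Let $K_0$ be the cone defined by $0\le v_{a,i}\le\tau_a$ for all $a,i$ and, for all $a$ and $|I|\ge2$, by

$$0\le v_{a,I}\le v_{a,i}\quad(i\in I),\qquad \tau_a-v_{a,I}\le\sum_{i\in I}(\tau_a-v_{a,i}).$$

For $j\in[k]$ and $\eta\in X$, with the entries of $\eta$ indexed by $I_j$, let

$$\ell_{j,\eta}(v):=\sum_{a\in X_0}\sum_{i\in I_j}\big(\eta_iv_{a,i}+(1-\eta_i)(\tau_a-v_{a,i})\big).$$

Each summand is nonnegative on $K_0$. With $w=(v,t)$ and $t\in\mathbb R^k$, define

$$C:=\{(v,t)\mid v\in K_0,\ t_j\ge\ell_{j,\eta}(v)\ \ \forall j\in[k],\ \eta\in X\},\qquad F(x,w):=w-(x,0). \tag{6}$$

Then $S(x)$ is the Euclidean projection of $(x,0)$ onto $C$. The reference point is the origin, where $K=C$. The number of inequalities is at most

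$$(D+2)\,|X_0|\,|\mathcal I|+k|X|. \tag{7}$$

The cone $C$ is pointed. It has an interior point, given by $\tau_a=1$, $v_{a,i}=1/2$, $v_{a,I}=1/4$ for $|I|\ge2$ and large $t$. So both the corank of $B$ and the defect equal $k$.

**Proposition 4.1 (polynomials as Fréchet normals).** For the data (6), there are points $e_{a,\alpha}\in T$, $(a,\alpha)\in X_0\times X^k$, with

$$\|e_{a,\alpha}\|_1\le L:=2|\mathcal I|+3kb^2$$

and the following property. Let $g(a,\alpha)=\sum_{I\in\mathcal I}c_{a,I}\alpha_I$ be nonnegative on $X_0\times X^k$, with $\sum_I|c_{a,I}|\le1$ for each $a$. Then there is $z\in\widehat N$ such that

$$\|z\|_\infty\le kb+1,\qquad -\langle z,e_{a,\alpha}\rangle=g(a,\alpha)\quad\text{for all }(a,\alpha).$$

Proof. The graph of $S$ is a closed cone, so $T=\operatorname{gph}S$.

Given $(a,\alpha)$, put $v_{a,I}:=\alpha_I$, $v_{a',I}:=0$ for $a'\ne a$, and $t:=b\mathbf 1$. Then $(v,t)\in C$. Let $\alpha^{(j)}$ be the $j$th block of $\alpha$. Let $u$ be the vector obtained from $b\sum_j\nabla\ell_{j,\alpha^{(j)}}$ by setting all entries with first index $a'\ne a$ to zero. For every $(v',t')\in C$,

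$$\langle u,v'\rangle\le b\sum_j\ell_{j,\alpha^{(j)}}(v')\le\langle t,t'\rangle,$$

with equality at $(v',t')=(v,t)$. Thus $(u,-t)\in N_C(v,t)$, that is,

$$e_{a,\alpha}:=(v+u,v,t)\in\operatorname{gph}S .$$

The norm bound follows from $\|v\|_1\le|\mathcal I|$, $\|u\|_1\le2kb^2$ and $\|t\|_1=kb$.

Now consider the linear function

$$f(x,v,t):=\sum_{a,I}c_{a,I}v_{a,I}+\sum_{j=1}^k\Big(b\sum_a\tau_a-t_j\Big). \tag{8}$$

Its coefficients are at most $kb+1$ in modulus, and $f(e_{a,\alpha})=g(a,\alpha)$. We show that $f\ge0$ on $\operatorname{gph}S$, so that $z:=-\nabla f$ has the required properties.

Let $(x,v,t)\in\operatorname{gph}S$. Then $t_j=\max_{\eta\in X}\ell_{j,\eta}(v)$ for each $j$. Indeed, this maximum is nonnegative, so any larger $t_j$ could be lowered to bring $(v,t)$ closer to $(x,0)$. Choose $\alpha\in X^k$ whose blocks attain these maxima, and put

$$\delta_a:=\sum_{i\in[kb]}|v_{a,i}-\alpha_i\tau_a| .$$

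The second sum in (8) equals $\sum_a\delta_a$.

We also have $|v_{a,I}-\alpha_I\tau_a|\le\delta_a$ for every $I\in\mathcal I$. If $\alpha_i=0$ for some $i\in I$, this follows from $0\le v_{a,I}\le v_{a,i}\le\delta_a$. Otherwise it follows from $0\le\tau_a-v_{a,I}\le\sum_{i\in I}(\tau_a-v_{a,i})\le\delta_a$. Therefore

$$f(x,v,t)\ge\sum_a\big(\tau_ag(a,\alpha)-\delta_a\big)+\sum_a\delta_a\ge0 .\qquad\square$$

The next lemma extends the rectangle bound of [15] to matrices that are small, but not necessarily zero, on the prescribed positions. The step from few exceptional entries to none is an argument of Gavinsky and Lovett [7], applied here over a finite field. The use of such weighted inequalities follows [4, 20].

**Lemma 4.2.** Let $m$ be large, let $p$ be a prime with $\sqrt m\le p\le2\sqrt m$, and put

$$\Delta:=\{(\xi,\beta)\in\{0,1\}^m\times\{0,1\}^m\mid p\text{ divides }\langle\xi,\beta\rangle\}.$$

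There is $\Lambda$ with $1\le\Lambda\le\exp(O(\sqrt m\log m))$ such that the following holds. If $Y\subseteq\{0,1\}^m$ and $H$ is a matrix on $\{0,1\}^m\times Y$ with entries in $[0,1]$ and nonnegative rank at most $\rho$, then

$$\sum_{\xi,\beta}H_{\xi\beta}\le\Lambda\Big(\sum_{(\xi,\beta)\in\Delta,\ \beta\in Y}H_{\xi\beta}+\rho\,2^m\Big). \tag{9}$$

Proof. The rank-one summands of $H$ have entries in $[0,1]$, and (9) is additive. So we may assume that $\rho=1$ and $H=uv^T$, where $u$ and $v$ have entries in $[0,1]$. Since (9) is affine in each of $u$ and $v$, we may also assume that they are $0/1$ vectors. Thus $H$ is the indicator of a rectangle $\mathcal A\times\mathcal B$, which we may take to be nonempty.

Over the field $\mathbb F_p$, the matrix $G_{\xi\beta}:=1-\langle\xi,\beta\rangle^{p-1}$ is nonzero exactly on $\Delta$. Its columns are polynomials in $\xi$ of degree less than $p$, so its rank is at most $R:=(m+1)^p$. If $\Delta$ contains at least a fraction $1/(4R)$ of $\mathcal A\times\mathcal B$, then (9) holds for any $\Lambda\ge4R$.

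Otherwise, let $\mathcal A'\subseteq\mathcal A$ index those rows of $G$ that have at most $|\mathcal B|/(2R)$ nonzero entries in $\mathcal B$. Then $|\mathcal A'|\ge|\mathcal A|/2$. Choose at most $R$ of these rows that span all of them. The chosen rows vanish simultaneously on a set $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\ge|\mathcal B|/2$. Hence $\mathcal A'\times\mathcal B'$ does not meet $\Delta$.

We now use a theorem of Sgall ([21, Corollary 3.5], see also [15, Theorem 3.3]). If $1\le q<p\le m$ and the inner products on $\mathcal A'\times\mathcal B'$ take only $q$ values modulo $p$, then

$$|\mathcal A'||\mathcal B'|\le2^{m+q+m\,h(q/m)},$$

where $h$ is the binary entropy. In our case the residue zero is missed, so $q<p\le2\sqrt m$. It follows that $|\mathcal A||\mathcal B|\le4|\mathcal A'||\mathcal B'|\le2^m\exp(O(\sqrt m\log m))$, and (9) holds again for a suitable $\Lambda$. □

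We can now prove the main result.

**Theorem 4.3 (the limit of linear multiplier systems).** Fix $k\ge1$. There is a constant $c>0$ such that, with

$$\omega:=\exp\big(c\sqrt{\log n}\,\log\log n\big)=n^{o(1)},$$

the following holds for all large $n$. There exist data of the form (6), with at most $n$ inequalities and defect $k$, and a set $Z\subseteq\widehat N\cap\mathbb B$ such that

1. $|Z|\ge n^{k+1}/\omega$;
2. if $P\subseteq\widehat N+\omega^{-1}\mathbb B$ has a linear description of size $\sigma\ge1$, then $P+\omega^{-1}\mathbb B$ contains at most $\sigma\omega$ elements of $Z$.

Proof. Let $b$ be large, $m:=(k+1)b$ and $X_0=X:=\{0,1\}^b$. We regard $\xi=(a,\alpha)$ as an element of $\{0,1\}^m$. By Bertrand's postulate there is a prime $p$ as in Lemma 4.2. Put $D:=2(\lfloor m/p\rfloor+1)$. Following [15], define for $\beta\in\{0,1\}^m\setminus\{0\}$

$$g_\beta(\xi):=\prod_{j=0}^{\lfloor m/p\rfloor}\big(\langle\xi,\beta\rangle-jp\big)^2 .$$

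This polynomial has degree $D$. It vanishes if $(\xi,\beta)\in\Delta$ and is at least one otherwise. The latter case occurs for at least half of all $\xi$, because flipping a fixed coordinate in the support of $\beta$ changes $\langle\xi,\beta\rangle$ by one. Evaluation at the unit vectors shows that the functions $g_\beta$ are distinct.

The moduli of the coefficients of $g_\beta$ sum to at most $\Omega:=(2m)^D$. This sum does not grow if we substitute a value for $a$ and replace powers of $\alpha_i$ by $\alpha_i$. Apply Proposition 4.1 to $g_\beta/\Omega$ and divide the resulting normal by $m\ge kb+1$. We obtain distinct vectors $z_\beta\in\widehat N\cap\mathbb B$ with

$$-\langle z_\beta,e_\xi\rangle=\gamma g_\beta(\xi)\le\frac1m,\qquad\gamma:=\frac1{m\Omega}.$$

Let $Z$ be the set of these $2^m-1$ vectors, and put $\varepsilon:=\gamma/(8\Lambda L)$.

Suppose that $P\subseteq\widehat N+\varepsilon\mathbb B$ has a linear description of size $\sigma\ge1$. Let $Y$ be the set of those $\beta$ for which some $z'_\beta\in P$ satisfies $\|z'_\beta-z_\beta\|_\infty\le\varepsilon$. Since $e_\xi\in T$ and $\|e_\xi\|_1\le L$, the function $z\mapsto\varepsilon L-\langle z,e_\xi\rangle$ is nonnegative on $P$. By Lemma 2.1, the matrix

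$$H_{\xi\beta}:=\varepsilon L-\langle z'_\beta,e_\xi\rangle\qquad(\xi\in\{0,1\}^m,\ \beta\in Y)$$

has nonnegative rank at most $\sigma+1$. Moreover,

$$\gamma g_\beta(\xi)\le H_{\xi\beta}\le\gamma g_\beta(\xi)+2\varepsilon L\le1 .$$

Lemma 4.2 now gives

$$\gamma2^{m-1}|Y|\le\Lambda\big(2\varepsilon L\,2^m|Y|+(\sigma+1)2^m\big)=\gamma2^{m-2}|Y|+\Lambda(\sigma+1)2^m .$$

Consequently, $|Y|\le4\Lambda(\sigma+1)/\gamma\le\sigma/\varepsilon$.

It remains to choose $b$. We have $D=O(\sqrt b)$ and $|\mathcal I|\le(m+1)^D$. So there is $c'>0$, depending only on $k$, such that $1/\varepsilon\le\exp(c'\sqrt b\log b)$ and the number (7) is at most $2^b\exp(c'\sqrt b\log b)$. Take the largest $b$ for which the latter bound is at most $n$. Then

$$b\le\log_2n,\qquad 2^b\ge n\exp\big(-O(\sqrt{\log n}\,\log\log n)\big).$$

For large enough $c$, we get $\omega\ge1/\varepsilon$ and $|Z|=2^{(k+1)b}-1\ge n^{k+1}/\omega$. □

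**Corollary 4.4 (the optimal exponent).** Fix $k\ge1$. Consider all strongly regular equations (1) of defect $k$ over polyhedra with at most $n$ inequalities. The worst-case size of a smallest linear description of $\widehat N$ is $n^{k+1+o(1)}$. For the data of Theorem 4.3, the lower bound also holds for every polytope within Hausdorff distance $1/\omega$ of $\widehat N\cap\mathbb B$ in the maximum norm.

Proof. The upper bound is Theorem 3.1. If $P$ is $\widehat N$ or such a polytope, then $P\subseteq\widehat N+\omega^{-1}\mathbb B$ and $Z\subseteq P+\omega^{-1}\mathbb B$. Theorem 4.3 gives $\sigma\ge n^{k+1}/\omega^2$. □

The same construction shows that the exponent still grows linearly in $k$ if semidefinite multipliers are allowed.

**Theorem 4.5 (semidefinite systems).** Fix $k\ge1$ and $\delta>0$. For all large $n$, there are data of the form (6), with at most $n$ inequalities and defect $k$, for which every semidefinite description of $\widehat N$ has size at least $n^{(k+1)/4-\delta}$.

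Proof. We use a result of Lee, Raghavendra and Steurer [16, Theorems 1.8 and 1.12], which builds on a degree bound of Grigoriev [12]. For fixed odd $m\ge3$ and $b\ge2m$, the matrix

$$\Big(\sum_{i\in R}\beta_i-\frac m2\Big)^2-\frac14,\qquad R\subseteq[b],\ |R|=m,\quad\beta\in\{0,1\}^b, \tag{10}$$

has psd rank at least $c_m(b/\log b)^{(m-1)/4}$, where $c_m>0$.

Fix an integer $q\ge2$, and let $m$ be the largest odd number not exceeding $(k+1)q$. Let $X_0=X$ consist of the vectors in $\{0,1\}^b$ with at most $q$ ones, and let $D=2$. The number (7) is $O(b^{q+2})$, so we may take $b$ of order $n^{1/(q+2)}$. Since $m$ is odd, the quadratic functions

$$g_\beta(a,\alpha):=\Big(\big\langle\beta,\,a+\alpha^{(1)}+\dots+\alpha^{(k)}\big\rangle-\frac m2\Big)^2-\frac14$$

are nonnegative on $X_0\times X^k$. After scaling, Proposition 4.1 gives $z_\beta\in\widehat N$ with $-\langle z_\beta,e_{a,\alpha}\rangle=g_\beta(a,\alpha)$.

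Every set $R$ in (10) is a disjoint union of $k+1$ sets with at most $q$ elements each. So (10) is a submatrix of $(g_\beta(a,\alpha))$. By Lemma 2.1, a semidefinite description of $\widehat N$ of size $\sigma$ satisfies $\sigma+1\ge c_m(b/\log b)^{(m-1)/4}$. The claim follows for large $q$, since $(m-1)/(4(q+2))\to(k+1)/4$. □

We do not know the optimal exponent for semidefinite descriptions, nor whether Theorem 4.3 remains true with a tolerance independent of $n$.

Finally, for each $z\in Z$ in Theorem 4.3, the origin is a global solution of the MPEC with objective $-\langle z,\cdot\rangle$. Since the inner approximation (3) has size at most $2n$, the origin is S-stationary for at most a fraction $n^{-k+o(1)}$ of these objectives. The same limit therefore applies to every test that concludes S-stationarity, including the test via M-stationarity in [13, Theorem 4.1].

## REFERENCES

[1] E. Balas: Disjunctive programming: Properties of the convex hull of feasible points. Discrete Appl. Math. *89* (1998), 3–44.

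[2] M. Benko and H. Gfrerer: On estimating the regular normal cone to constraint systems and stationarity conditions. Optimization *66* (2017), 61–92.

[3] M. Bodirsky, M. Kummer, and A. Thom: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. *40* (2015), 756–772.

[5] M. Conforti, M. Di Summa, and Y. Faenza: Balas formulation for the union of polytopes is optimal. Math. Program. *180* (2020), 311–326.

[6] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM *62* (2015), Article 17.

[7] D. Gavinsky and S. Lovett: En route to the log-rank conjecture: New reductions and equivalent formulations. In: Proc. ICALP 2014, pp. 514–524.

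[8] H. Gfrerer and J. V. Outrata: On computation of generalized derivatives of the normal-cone mapping and their applications. Math. Oper. Res. *41* (2016), 1535–1556.

[9] F. Glover and E. Woolsey: Converting the 0-1 polynomial programming problem to a 0-1 linear program. Oper. Res. *22* (1974), 180–182.

[10] J. Gouveia and T. Netzer: Positive polynomials and projections of spectrahedra. SIAM J. Optim. *21* (2011), 960–976.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas: Lifts of convex sets and cone factorizations. Math. Oper. Res. *38* (2013), 248–264.

[12] D. Grigoriev: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity *10* (2001), 139–154.

[13] R. Henrion, J. Outrata, and T. Surowiec: A note on the relation between strong and M-stationarity for a class of mathematical programs with equilibrium constraints. Kybernetika *46* (2010), 423–434.

[14] D. J. Kleitman and J. Spencer: Families of k-independent sets. Discrete Math. *6* (1973), 255–262.

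[15] M. Kwan, L. Sauermann, and Y. Zhao: Extension complexity of low-dimensional polytopes. Trans. Amer. Math. Soc. *375* (2022), 4209–4250. Numbering as in arXiv:2006.08836.

[16] J. R. Lee, P. Raghavendra, and D. Steurer: Lower bounds on the size of semidefinite programming relaxations. In: Proc. STOC 2015, pp. 567–576. Numbering as in arXiv:1411.6317.

[17] Z.-Q. Luo, J.-S. Pang, and D. Ralph: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge 1996.

[18] J.-S. Pang and M. Fukushima: Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints. Comput. Optim. Appl. *13* (1999), 111–136.

[19] S. M. Robinson: Strongly regular generalized equations. Math. Oper. Res. *5* (1980), 43–62.

[20] T. Rothvoss: The matching polytope has exponential extension complexity. J. ACM *64* (2017), Article 41.

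[21] J. Sgall: Bounds on pairs of families with restricted intersections. Combinatorica *19* (1999), 555–566.

[22] L. Vicente, G. Savard, and J. Júdice: Descent approaches for quadratic bilevel programming. J. Optim. Theory Appl. *81* (1994), 379–399.

[23] M. Yannakakis: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. *43* (1991), 441–466.
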